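# A Short Proof of the Minimax Lower Bound for Fair Classification with Bounded Demographic Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that must accept two protected groups at similar rates has to learn both the regression functions and the group-wise thresholds. Zeng, Cheng and Dobriban (2024) showed that each task contributes a term to the minimax lower bound for the fairness-aware excess risk. Their proof uses two separate constructions and several geometric lemmas. We give a short proof from one construction, in which the two groups have the same feature distribution and receive the same perturbation. Near the optimal threshold, the disparity then depends on the perturbation only through its absolute value. The resulting identity locates the threshold and verifies the margin condition, for both terms, in every regime and at every disparity level. As a supplement, we give a short proof of a matching upper bound.

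## 1 Introduction

Automated decisions on loans, hiring or medical care are often required to treat protected groups alike. A common requirement is that the acceptance rates of two groups differ by at most $\delta$. The most accurate classifier meeting it applies a separate threshold to each group, and these thresholds must be learned from data.

What does this cost in a finite sample? The main theorem of Zeng, Cheng and Dobriban (2024, Section 4.3), henceforth ZCD, is the minimax lower bound
$$n^{-(\gamma+1)\beta/(2\beta+d)}+n^{-(\gamma+1)/(2\gamma)}.$$
Here $d$ is the dimension, $\beta$ the smoothness and $\gamma$ the margin exponent. The second term appears when the constraint is active and the disparity is continuous at the optimal threshold.

The difficulty is that the threshold depends on the distribution. Perturbing a regression function usually moves it, and a two-sided margin condition must hold wherever it lands. ZCD obtain the first term from a hypercube of distributions on a perforated cube. They obtain the second from a pair of distributions on three touching $\ell_1$-balls. Checking the assumptions takes a long case analysis and three lemmas on intersections of balls.

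Our contributions are the following.

- **One construction for both terms.** We use rescaled copies of one bump on a union of cubes. Flipping the sign of a copy leaves the threshold and the nearby margin probabilities unchanged, which gives the first term. Moving mass between two auxiliary cubes carries the threshold across all copies at once, which gives the second.
- **Every regime and disparity level.** The constructions of ZCD are written for $\delta=0$, and their hypercube has an inactive constraint. Ours is placed in each regime, for each $\delta$, by choosing three numbers.
- **A short upper bound.** Independently, we bound the risk of ZCD's FairBayes-DDP+ classifier by treating its threshold as a sample quantile.

## 2 Related Literature

**Fair Bayes-Optimal Classifiers.** The optimality of group-wise thresholding is established by Corbett-Davies et al. (2017), Menon and Williamson (2018) and Zeng et al. (2026), among others.

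**Finite-Sample Theory for Fair Classification.** The risk measure, the model, the rates and the algorithm studied here are due to ZCD. Hou and Zhang (2024) prove lower bounds for a different quantity, the excess risk among classifiers satisfying an equal-opportunity constraint. Xue and Yu (2026) give upper bounds under privacy constraints. They write the empirical disparity in terms of a signed score, as we do in Appendix C. We know of no other proof of ZCD's lower bound.

**Lower Bounds in Nonparametric Classification.** Bumps separated by regions of zero density come from Audibert and Tsybakov (2007). Our testing step is the standard argument of Assouad and Le Cam (Tsybakov, 2009). From ZCD's two-point construction we keep three ideas: moving feature mass of order $n^{-1/2}$, using the power $d/\gamma$ at a corner of the support, and letting the two regression functions differ by a constant. What we add is identity (7) and the single construction built around it.

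## 3 Classification with a Bounded Demographic Disparity

Let $X\in\mathbb R^d$ be the features, $A\in\{0,1\}$ the protected attribute and $Y\in\{0,1\}$ the label. Write $p_a=\mathbb P(A=a)$ and $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$, and let $P_a$ be the law of $X$ given $A=a$. A classifier $f(x,a)\in[0,1]$ gives the probability of predicting one. Its demographic disparity is $\int f(\cdot,1)\,dP_1-\int f(\cdot,0)\,dP_0$.

Define thresholds $T_a(t)=\frac12+\frac{(2a-1)t}{2p_a}$ and disparity functions
$$
\begin{aligned}
D_-(t)&=P_1(\eta_1>T_1(t))-P_0(\eta_0\ge T_0(t)),\\
D_+(t)&=P_1(\eta_1\ge T_1(t))-P_0(\eta_0>T_0(t)).
\end{aligned}
$$
For $t<t'$ we have $D_+(t')\le D_-(t)\le D_+(t)$. The groups are labeled so that $D_-(0)+D_+(0)\ge0$.

For $\delta\in[0,\infty]$, put $t^\star_\delta=\inf\{t:D_-(t)<\delta\}$ if $D_-(0)>\delta$, and $t^\star_\delta=0$ otherwise. The $\delta$-fair Bayes-optimal classifier $f^\star_\delta$ accepts where $\eta_a>T^\star_a:=T_a(t^\star_\delta)$ and rejects where $\eta_a<T_a^\star$.

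There are four cases.

- **(N) Non-trivial fairness-impacted:** $t^\star_\delta>0$ and $D_-(t^\star_\delta)=D_+(t^\star_\delta)=\delta$.
- **(J) Fairness-impacted with a jump:** $t^\star_\delta>0$, and $D_-(t^\star_\delta)<\delta$ or $D_+(t^\star_\delta)>\delta$.
- **(B) Fair-boundary:** $D_-(0)\le\delta<D_+(0)$.
- **(A) Automatically fair:** $D_+(0)\le\delta$.

The last three form the *classical regime*. The first three require $\delta<1$.

## 4 Minimax Lower Bound for Fair Classification

### 4.1 Measure of Performance

ZCD's fairness-aware excess risk is
$$d_E(f,f^\star_\delta)=2\sum_a p_a\int\big(f(x,a)-f^\star_\delta(x,a)\big)\big(T^\star_a-\eta_a(x)\big)\,dP_a(x).\tag{1}$$
The integrand equals $|f-f^\star_\delta|\,|\eta_a-T^\star_a|$. In particular, it does not depend on how $f^\star_\delta$ breaks ties.

### 4.2 Conditions on the Data Distribution

**Smoothness.** A function $g$ belongs to $\Sigma(\beta,L_\beta)$ if it has continuous derivatives up to order $\lceil\beta\rceil-1$, and its Taylor polynomial $g_x$ of that order satisfies $|g(x')-g_x(x')|\le L_\beta\|x'-x\|^\beta$ for all $x,x'\in\mathbb R^d$.

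**Margin.** Let $g_-(\varepsilon)=D_-(t^\star_\delta)-D_-(t^\star_\delta+\varepsilon)$ and $g_+(\varepsilon)=D_+(t^\star_\delta-\varepsilon)-D_+(t^\star_\delta)$. The $\gamma$-margin condition at $\delta$ requires, for both signs and all $0<\varepsilon<\varepsilon_0$,
$$g_\pm(\varepsilon)\le U\varepsilon^\gamma,\tag{2}$$
$$g_\pm(\varepsilon)\ge U^{-1}\varepsilon^\gamma\quad\text{if }D_\pm(t^\star_\delta)=\delta.\tag{3}$$

**Strong density.** Each $P_a$ has a compact support $\Omega_a\subset\widetilde C$, on which its density lies in $[\mu_{\min},\mu_{\max}]$. Moreover, $\lambda(B(x,r)\cap\Omega_a)\ge c_\mu\lambda(B(x,r))$ for $x\in\Omega_a$ and $r\le r_\mu$, where $\lambda$ is Lebesgue measure.

The class $\mathcal P_\Sigma$ consists of the distributions with $\eta_0,\eta_1\in\Sigma(\beta,L_\beta)$ that satisfy the strong density condition, the $\gamma_\delta$-margin condition at $\delta$ and the $\gamma_\infty$-margin condition at $\infty$.

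**Remark 1 (Conventions).**

1. The constants must be compatible, since otherwise the class can be empty. ZCD choose them to fit their constructions. We allow any $L_\beta,r_\mu>0$ and $0<\mu_{\min}<\mu_{\max}$. We assume that $\widetilde C$ contains a cube of volume $K(d,\delta)/\mu_{\max}$, for a suitable constant $K(d,\delta)$. We also assume that $c_\mu,\varepsilon_0,U^{-1}\le1$ are small enough in terms of the other parameters. None of these depends on $n$.
2. ZCD print the exponent in (3) as $1/\gamma$ but use $\gamma$ in their proofs. The printed inequality follows from (3) when $\gamma\le1$ and contradicts (2) when $\gamma>1$.
3. ZCD compare with $\lambda(B(x,r)\cap\widetilde C)$ in the density condition. That class contains ours, so it inherits the lower bound.
4. When $t^\star_\delta=0$, the two margin conditions concern the same functions. Replacing $\gamma_\infty$ by $\gamma_\infty\vee\gamma_\delta$ then leaves the class unchanged, so in cases (B) and (A) we let $\gamma_\infty$ denote the larger exponent.

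### 4.3 Minimax Lower Bound

**Theorem 1 (Minimax lower bound of ZCD).** *Fix $\delta\ge0$ and one of the four cases. Let $\mathcal P$ be the set of distributions in $\mathcal P_\Sigma$ that fall in this case, and suppose it is nonempty. Put $\gamma=\gamma_\delta$ in cases (N) and (J), and $\gamma=\gamma_\infty$ in cases (B) and (A). Suppose that $\beta,\gamma>0$ and $\gamma\beta\le d$. There is $C>0$, depending only on the parameters of the class, such that the following hold for every sample size $n\ge1$.*

*(1) In the non-trivial fairness-impacted regime,*
$$\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E\,d_E(\widehat f,f^\star_\delta)\ge C\big[n^{-(\gamma+1)\beta/(2\beta+d)}+n^{-(\gamma+1)/(2\gamma)}\big].$$

*(2) In each case of the classical regime,*
$$\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E\,d_E(\widehat f,f^\star_\delta)\ge Cn^{-(\gamma+1)\beta/(2\beta+d)}.$$

We make two observations.

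1. The infimum is over all classifiers built from $n$ i.i.d. observations, fair or not. The supremum is over the given case only, so both terms in part (1) are realized within case (N).
2. In cases (B) and (A), the condition $\gamma_\infty\beta\le d$ is the hypothesis of Audibert and Tsybakov (2007, Theorem 3.5), from which ZCD deduce these cases. Our proof covers them directly.

The proof is in Appendix B. Its idea is as follows. Suppose that the groups are equally likely and share a feature distribution, and that $\eta_1=\frac34+\psi$ and $\eta_0=\frac14+\psi$. Raise the first threshold from $\frac34$ by $u>0$, and lower the second from $\frac14$ by $u$. In the absence of ties, the disparity becomes
$$\mathbb P(\psi>u)-\mathbb P(\psi>-u)=-\mathbb P(|\psi|\le u).$$
The signs of $\psi$ therefore determine the optimal decisions but do not affect the threshold. To move the threshold, we change the mass of regions where only one group is accepted.

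## 5 Asymptotic Analysis of FairBayes-DDP+

This section is not needed for Theorem 1. We first recall ZCD's classifier.

Take estimates $\widehat\eta_a$, and define $\widehat T_a(t)$ by replacing $p_a$ with the sample proportion $\widehat p_a$. Let $\widehat D(t)$ be the empirical disparity of the rule $I(\widehat\eta_a>\widehat T_a(t))$. Let $\widehat t_{\min}$, $\widehat t_{\rm mid}$ and $\widehat t_{\max}$ be the values of $\inf\{t\ge0:\widehat D(t)<y\}$ at $y=\delta+\Delta_n$, $\delta$ and $\delta-\Delta_n$.

The estimate $\widehat t$ is the first of $\widehat t_{\min},\widehat t_{\max}$ that lies within $r_n$ of $\widehat t_{\rm mid}$. If neither does, it is $\widehat t_{\rm mid}$. The classifier $\widehat f$ follows the sign of $\widehat\eta_a-\widehat T_a(\widehat t)$ when its absolute value exceeds an offset $o_n$. It randomizes otherwise, in a way that does not matter here.

Call a distribution *$\kappa$-separated* if $p_0,p_1\ge\kappa$ and each of $t^\star_\delta$ and $|D_\pm(t^\star_\delta)-\delta|$ is either zero or at least $\kappa$. ZCD do not state this condition, but these quantities enter the constants in their proofs.

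**Theorem 2 (Upper bound).** *Let $\mathcal P$ and $\gamma$ be as in Theorem 1. Let $n^{-1/2}\le\phi_n\le n^{-\vartheta}$ for some $\vartheta>0$, and let $o_n=O(\phi_n)$. Assume one of the following, for every $q\ge1$.*

*(a) $\mathbb E\sup_x|\widehat\eta_a(x)-\eta_a(x)|^q\le C_q\phi_n^q$, with the supremum over a fixed set of full measure. Also $\Delta_n\asymp1/\log\log n$ and $r_n\asymp1/\log n$.*

*(b) The $\widehat\eta_a$ come from an independent sample, and $\mathbb E|\widehat\eta_a(x)-\eta_a(x)|^q\le C_q\phi_n^q$ for $P_a$-almost every $x$. Also $\Delta_n=\kappa/2$ and $r_n$ is a sufficiently small constant.*

*Then, uniformly over the $\kappa$-separated members of $\mathcal P$,*
$$\mathbb E\,d_E(\widehat f,f^\star_\delta)\le C\big[\phi_n^{\gamma+1}+I^\star n^{-(\gamma+1)/(2\gamma)}\big],$$
*where $I^\star=1$ in case (N) and $I^\star=0$ otherwise.*

Setting (a) corresponds to ZCD's abstract upper bound. For setting (b), we use Audibert and Tsybakov (2007, Theorem 3.2). Under the smoothness and strong density conditions, their local polynomial estimator based on $n$ observations satisfies
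$$\mathbb P(|\widehat\eta(x)-\eta(x)|\ge\varepsilon)\le C_1\exp(-C_2n^{2\beta/(2\beta+d)}\varepsilon^2)$$
for all $\varepsilon>0$ and almost every $x$. Fitting it in each group on half of the data gives (b) with $\phi_n=n^{-\beta/(2\beta+d)}$.

The distributions in Appendix B are $\kappa$-separated for small $\kappa$. Thus the rates of Theorem 1 are exact on these subclasses.

## 6 Summary and Discussion

Both terms of ZCD's lower bound have the form $h^{\gamma+1}$: a loss of order $h$ is incurred on a set of mass $h^\gamma$. In the first, the labels do not reveal the signs of the individual bumps. In the second, the features do not reveal a change of mass of order $h^\gamma$. We have not revisited ZCD's separate guarantee on the disparity of FairBayes-DDP+. It would be interesting to find a similar symmetry for equality of opportunity, where the disparity is weighted by the regression functions.

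## References

- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.
- S. Corbett-Davies, E. Pierson, A. Feller, S. Goel and A. Huq (2017). Algorithmic decision making and the cost of fairness. *KDD*.
- X. Hou and L. Zhang (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.
- A. K. Menon and R. C. Williamson (2018). The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- G. Xue and Y. Yu (2026). Federated fairness-aware classification under differential privacy. arXiv:2603.24392.
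- X. Zeng, G. Cheng and E. Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.
- X. Zeng, K. Jiang, G. Cheng and E. Dobriban (2026). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. *J. Mach. Learn. Res.* 27(65), 1–87.

# Appendix

## Additional Notation and Definitions

Constants in $\lesssim$ and $\asymp$ never depend on $n$, on $\varepsilon$, or on the scale $\ell$ and signs $\sigma$ introduced below.

**The bump.** Put $\alpha=d/\gamma\ge\beta$ and $Q=[0,1]^d$. Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals one on $Q$ and has compact support in $(-1,2)^d$. Define
$$v(x)=b(x)\Big(\frac{x_1+\dots+x_d}{d}\Big)_+^{\alpha},\qquad G(u)=\lambda\{x\in Q:v(x)\le u\}.$$
The set defining $G(u)$ contains $Q\cap[0,u^{1/\alpha}]^d$ and lies in $[0,du^{1/\alpha}]^d$. Hence
$$(u\wedge1)^\gamma\le G(u)\le d^du^\gamma\qquad(u\ge0).\tag{4}$$

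**Its copies.** For $0<\ell\le1$, let $k=\lfloor\ell^{\beta/\alpha-1}\rfloor\ge1$, $m=k^d$ and $h=(k\ell)^\alpha$. Then
$$2^{-\alpha}\ell^\beta\le h\le\ell^\beta,\qquad m\ell^d=h^\gamma.\tag{5}$$
List the points of $\{-3\ell,-6\ell,\dots,-3k\ell\}^d$ as $z_1,\dots,z_m$, and set
$$Q_j=z_j+\ell Q,\qquad v_j(x)=h\,v\Big(\frac{x-z_j}{\ell}\Big),\qquad\Omega=Q\cup Q_1\cup\dots\cup Q_m.$$
The $v_j$ have disjoint supports inside $(-4,0)^d$, where $v$ vanishes. Also, $0\le v_j\le h$ on $Q_j$ and $\lambda(\Omega)=1+h^\gamma$.

## A Additional Lemmas

Both lemmas are proved in Appendix D.

**Lemma 1.** *For all signs $\sigma_j$, we have $v+\sum_j\sigma_jv_j\in\Sigma(\beta,L)$, with $L$ independent of $\ell$ and the signs.*

**Lemma 2.** *For $x\in\Omega$ and $0<r\le1$, we have $\lambda\big(\Omega\cap(x+[-r,r]^d)\big)\ge(r/6)^d$.*

## B Proof of Theorem 1

**Construction.** Choose $\delta_0$, $t_0$ and $w_0$ from the table, where $w=(1-\delta_0)/4>0$.

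| Case | $\delta_0$ | $t_0$ | $w_0$ |
|---|---|---|---|
| (N) | $\delta$ | $1/4$ | $0$ |
| (J) | $\delta$ | $1/4$ | $w$ |
| (B) | $\delta$ | $0$ | $w$ |
| (A) | $0$ | $0$ | $0$ |

Put $w_{\pm1}=(1-w-w_0\pm\delta_0)/2\ge w$. Fix disjoint closed cubes $R_{-1},R_0,R_1$ outside $[-4,2]^d$, with volumes $w_{-1}/w$, $1$ and $w_1/w$. Fix a smooth, compactly supported function $\chi$ that equals $i$ on $R_i$ and vanishes on $[-4,2]^d$.

Let $A$ be a fair coin independent of $X$. Give $X$ mass $w$ on $\Omega$, mass $w_0$ on $R_0$ and mass $w_{\pm1}\pm\xi/2$ on $R_{\pm1}$, uniformly within each set. Its density on $\Omega$ is $\rho=w/(1+h^\gamma)\asymp1$. For a small constant $c>0$, set
$$\eta_a=\tfrac12+(2a-1)(t_0+c\chi)+c\psi.\tag{6}$$

We use two families of choices for $\psi$ and $\xi$. The number $u^\star$ will locate the threshold.

- **Family I** (all cases). For $\sigma\in\{\pm1\}^m$, take $\psi=v+\sum_j\sigma_jv_j$, $\xi=0$ and $u^\star=0$.
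- **Family II** (case (N) only). For $\sigma\in\{\pm1\}$, take $\psi=h+v-\sum_jv_j$, $\xi=-\sigma\rho h^\gamma$ and $u^\star=-\sigma h$.

Throughout, $\ell\le\ell_0$ for a small constant $\ell_0$, chosen in particular so that $h\le1/8$.

**Step 1: Density and smoothness.** On its support, the density of $X$ lies between $w(1-h^\gamma)$ and $w(1+h^\gamma)$. The cubes $R_i$ have side at least one, so the bound of Lemma 2 holds for the whole support.

Apply a fixed dilation of the feature space that turns the density $w$ into $(\mu_{\min}+\mu_{\max})/2$, and translate the support into $\widetilde C$. The strong density condition then holds for small $\ell_0$ and $c_\mu$. This change of coordinates does not affect disparities, risks or divergences, so we keep computing in the original coordinates.

By Lemma 1, a small enough $c$ gives $\eta_a\in\Sigma(\beta,L_\beta)$ after the dilation. We also require $c(|\chi|+|\psi|)\le1/8$, so that $\eta_a\in[1/8,7/8]$.

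**Step 2: The disparity identity.** Take $t=t_0+cu$ with $|u|\le1/2$. Apart from ties, group 1 is accepted when $\psi+\chi>u$, and group 0 when $\psi-\chi>-u$. Thus only group 1 is accepted on $R_1$, and only group 0 on $R_{-1}$. These two cubes contribute $\delta_0+\xi$ to the disparity.

On $\Omega$, we have $\chi=0$ and the level sets of $\psi$ are null. On $R_0$, which has mass only in Family I, we have $\psi=\chi=0$. Therefore
$$
\begin{gathered}
D_\pm(t_0+cu)=\delta_0+\xi-\rho F(u)-w_0\operatorname{sgn}(u),\\
F(u):=\operatorname{sgn}(u)\,\lambda\{x\in\Omega:|\psi(x)|\le|u|\},
\end{gathered}\tag{7}
$$
where $\operatorname{sgn}(0)$ is read as $1$ for $D_-$ and as $-1$ for $D_+$.

We claim that in both families
$$\rho F(u^\star)=\xi,\qquad|F(u^\star\pm\varepsilon)-F(u^\star)|\asymp\varepsilon^\gamma\quad(0<\varepsilon\le1/4).\tag{8}$$
In Family I, $F(\varepsilon)=G(\varepsilon)+h^\gamma G(\varepsilon/h)$ for every $\sigma$. Since $F$ is odd, (4) gives the claim.

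In Family II, by oddness, it suffices to treat $u^\star=h$. Here $\psi=h+v$ on $Q$ and $\psi=h-v_j\in[0,h]$ on $Q_j$. So $F(h)=h^\gamma$ and $F(h+\varepsilon)-F(h)=G(\varepsilon)$, while
$$F(h)-F(h-\varepsilon)\ \begin{cases}=h^\gamma G(\varepsilon/h),&\varepsilon\le h,\\ \in[h^\gamma,2h^\gamma],&h\le\varepsilon\le2h,\\ =2h^\gamma+G(\varepsilon-2h),&\varepsilon\ge2h.\end{cases}$$
Each expression is of order $\varepsilon^\gamma$ by (4). For the last, note that $\varepsilon/3\le h\vee(\varepsilon-2h)\le\varepsilon$. This proves (8).

**Step 3: Regime and margin.** Put $\bar t=t_0+cu^\star$. By (7) and (8),
$$D_\pm(\bar t)=\delta_0\pm w_0.$$
Moreover, $D_-(\bar t)-D_-(\bar t+\varepsilon)$ and $D_+(\bar t-\varepsilon)-D_+(\bar t)$ are both of order $\varepsilon^\gamma$ for $0<\varepsilon\le c/4$.

Suppose first that $t_0=1/4$. Then $\bar t>0$, and $D_-$ is above $\delta$ to the left of $\bar t$ and below $\delta$ to its right. Hence $t^\star_\delta=\bar t$, the distribution is in case (N) or (J) as listed, and (2) and (3) hold. The margin condition at $\infty$ holds for any exponent, because $|\eta_a-1/2|\ge1/8$.

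Suppose next that $t_0=0$. Then $D_\pm(0)=\delta_0\pm w_0$, so the distribution is in case (B) or (A) as listed, and $t^\star_\delta=0=\bar t$. Condition (2) holds for $\gamma_\infty=\gamma$, and hence for $\gamma_\delta\le\gamma$. Condition (3) applies only in case (A) with $\delta=0$. In that case every member of $\mathcal P$ has $D_\pm(0)=0$, so nonemptiness forces $\gamma_\delta=\gamma$, and (3) holds too.

In all cases $D_-(0)+D_+(0)\ge0$. Thus our distributions belong to $\mathcal P$.

**Step 4: Testing.** In Family II, write $\sigma_j=\sigma$ for all $j$. On $Q_j$ we have $\eta_1-T^\star_1=c(\psi-u^\star)$. There, $\sigma_j(\psi-u^\star)$ equals either $v_j$ or $2h-v_j$, so it is at least $v_j$. Keeping only group 1 and the cubes $Q_j$ in (1) gives
$$d_E(\widehat f,f^\star_\delta)\ge c\rho\sum_{j=1}^mL_j(\sigma_j),\qquad L_j(s)=\int_{Q_j}\Big|\widehat f(x,1)-\frac{1+s}2\Big|\,v_j(x)\,dx.$$
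Whatever the data, $L_j(1)+L_j(-1)=h\ell^d\int_Qv$.

For each $j$, split the family into pairs $(P^+,P^-)$ by flipping $\sigma_j$. Family II is a single such pair. Let $\mathcal K$ bound the Kullback–Leibler divergence within every pair. We use the Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). Applied to the $n$-fold products, it yields
$$\mathbb E_{P^+}L_j(1)+\mathbb E_{P^-}L_j(-1)\ge\tfrac12e^{-n\mathcal K}h\ell^d\int_Qv.$$
Averaging over the family, summing over $j$ and using (5), we obtain
$$\sup_{P\in\mathcal P}\mathbb E\,d_E(\widehat f,f^\star_\delta)\gtrsim h^{\gamma+1}e^{-n\mathcal K}.\tag{9}$$

It remains to bound $\mathcal K$, using $\mathrm{KL}(P,P')\le\int(dP-dP')^2/dP'$.

- In Family I, a pair differs only in the label probabilities on $Q_j$. These lie in $[1/8,7/8]$ and differ by at most $2ch$. Hence $\mathcal K\lesssim h^2\ell^d\le\ell^{2\beta+d}$, and we take $\ell=\ell_0n^{-1/(2\beta+d)}$.
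- In Family II, a pair differs only in the masses of $R_{\pm1}$. These are at least $w/2$ and differ by $\rho h^\gamma$. Hence $\mathcal K\lesssim h^{2\gamma}\le\ell^{2\beta\gamma}$, and we take $\ell=\ell_0n^{-1/(2\beta\gamma)}$.

In both families $n\mathcal K\lesssim1$ and $h\asymp\ell^\beta$. So (9) gives the rate $n^{-(\gamma+1)\beta/(2\beta+d)}$ in every case, and also $n^{-(\gamma+1)/(2\gamma)}$ in case (N). The larger of the two is at least half their sum. ∎

## C Proof of Theorem 2

Write $t^\star$, $\Delta$ and $r$ for $t^\star_\delta$, $\Delta_n$ and $r_n$. Since $d_E$ is bounded, we may take $n$ large and discard the exponentially unlikely event that a group is unobserved. In both settings we then have
$$\Delta\le\kappa/2,\qquad3r<\kappa\wedge\varepsilon_0,\qquad U(3r)^\gamma\le\Delta/2.$$

**Step 1: Reduction to the threshold.** Define the score $S(x,a)=(2a-1)p_a(2\eta_a(x)-1)$ and its plug-in estimate $\widehat S$. Let $\nu$ be the measure equal to $P_a$ on $\mathbb R^d\times\{a\}$, and let $\widehat\nu$ be its empirical version. Then
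$$D_-(t)=\nu(S>t)-1,\qquad D_+(t)=\nu(S\ge t)-1,$$
and $\widehat D(t)+1$ lies between $\widehat\nu(\widehat S>t)$ and $\widehat\nu(\widehat S\ge t)$. In particular, $D_-(t^\star)\le\delta$, and $D_+(t^\star)\ge\delta$ if $t^\star>0$.

Put $W=|S-t^\star|$ and $Z=|\widehat S-S|$. Since $Z\le2|\widehat\eta_a-\eta_a|+|\widehat p_a-p_a|$, it satisfies the moment bounds assumed in (a) or (b). By (2), $\nu(0<W\le\varepsilon)\lesssim\varepsilon^\gamma$ for all $\varepsilon>0$. Summing over dyadic shells, as in Audibert and Tsybakov (2007, Lemma 3.1), gives
$$\int_{W>0}(W\vee\varepsilon)^{-q}\,d\nu\lesssim\varepsilon^{\gamma-q}\qquad(q>\gamma).\tag{10}$$

Now $d_E=\int|\widehat f-f^\star_\delta|\,W\,d\nu$, and the integrand vanishes unless $W\le Z+|\widehat t-t^\star|+2o_n$. Hence
$$\mathbb E\,d_E\lesssim\int W\,\mathbb P(2Z\ge W)\,d\nu+\mathbb E\big(|\widehat t-t^\star|+o_n\big)^{\gamma+1}.\tag{11}$$
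Markov's inequality gives $\mathbb P(2Z\ge W)\lesssim\phi_n^q(W\vee\phi_n)^{-q}$. Taking $q>\gamma+1$ and using (10), the first term of (11) is $O(\phi_n^{\gamma+1})$.

**Step 2: A deterministic comparison.** Let $\zeta=\sup_t|(\widehat\nu-\nu)(S>t)|$, and put
$$N(\varepsilon)=\zeta+\widehat\nu(Z\ge\varepsilon),\qquad N'(\varepsilon)=\zeta+\widehat\nu(Z\ge\varepsilon\vee W)\le N(\varepsilon).$$
For every $t$,
$$D_+(t+\varepsilon)-N(\varepsilon)\le\widehat D(t)\le D_-(t-\varepsilon)+N(\varepsilon).\tag{12}$$
At $t=t^\star+2\varepsilon$, the upper bound holds with $N'$ in place of $N$. Indeed, $\widehat S\ge t^\star+2\varepsilon$ and $S\le t^\star+\varepsilon$ imply $Z\ge\varepsilon\vee W$. The same applies to the lower bound at $t=t^\star-2\varepsilon$.

Call $\widehat t_{\min}$ *pinned* if $t^\star=0$ or $D_+(t^\star)>\delta$. Call $\widehat t_{\max}$ *pinned* if $D_-(t^\star)<\delta$. Case (N) is exactly the case in which neither candidate is pinned. We draw three conclusions from (12). When $t^\star=0$, the required lower bounds hold because all estimates are nonnegative.

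1. If $N(\varepsilon)<\Delta$, a pinned candidate is within $\varepsilon$ of $t^\star$. To see this, take $t=t^\star\pm\varepsilon$ and use $\kappa\ge2\Delta$.
2. If $\varepsilon\le r$ and $N'(\varepsilon)<\varepsilon^\gamma/U$, then $|\widehat t_{\rm mid}-t^\star|\le2\varepsilon$. Take $t=t^\star\pm2\varepsilon$. By (3) or by separation, $D_-(t^\star+\varepsilon)\le\delta-\varepsilon^\gamma/U$. Likewise, $D_+(t^\star-\varepsilon)\ge\delta+\varepsilon^\gamma/U$ if $t^\star>0$.
3. If $N(r)<\Delta/2$, an unpinned candidate is at least $2r$ from $t^\star$. Take $t=t^\star\pm2r$ and use $g_\pm(3r)\le\Delta/2$. For $\widehat t_{\min}$, also use $t^\star\ge\kappa>3r$.

On the event $\mathcal E=\{N(r/4)<(r/4)^\gamma/U\}$, all three apply with $\varepsilon=r/4$. So on $\mathcal E$ the algorithm returns a pinned candidate if there is one, and $\widehat t_{\rm mid}$ otherwise. In either case $|\widehat t-t^\star|\le r/2$.

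**Step 3: Probabilities.** The empirical distribution function of $M$ i.i.d. observations has uniform error above $y$ with probability at most $2e^{-2My^2}$ (Massart, 1990). Applying this in each group gives $\mathbb E\zeta^q\lesssim n^{-q/2}$ for all $q>0$.

In setting (a), $\mathbb P(\widehat\nu(Z\ge\varepsilon)>0)\lesssim(\phi_n/\varepsilon)^q$.

In setting (b), condition on the $\widehat\eta_a$ and the protected attributes. This gives $\mathbb E\,\widehat\nu(Z\ge\varepsilon)\lesssim(\phi_n/\varepsilon)^q$. In case (N) we have $\nu(W=0)=0$, so (10) also gives $\mathbb E\,\widehat\nu(Z\ge\varepsilon\vee W)\lesssim\varepsilon^\gamma(\phi_n/\varepsilon)^q$.

In both settings, Markov's inequality shows that $\mathbb P(\mathcal E^c)$ decays faster than any power of $n$. On $\mathcal E$ we have $\zeta<\Delta/2$. Applying Markov's inequality to conclusion 1 in the classical regime, and to conclusion 2 in case (N), gives
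$$\mathbb P\big(\mathcal E,\ |\widehat t-t^\star|>2\varepsilon\big)\lesssim\Big(\frac{\phi_n+I^\star n^{-1/(2\gamma)}}{\varepsilon}\Big)^q\qquad(\varepsilon>0).$$
Integrating this tail with $q>\gamma+1$ bounds the second term of (11). ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

Let $s=\lceil\beta\rceil-1$, and let $[g]$ be the largest $(\beta-s)$-Hölder constant among the derivatives of $g$ of order $s$. By Taylor's theorem, it suffices to bound this seminorm.

Since $\alpha\ge\beta>s$, the function $t_+^\alpha$ is $s$ times continuously differentiable. Its $s$-th derivative is a multiple of $t_+^{\alpha-s}$, which is locally $(\beta-s)$-Hölder. As $b$ is smooth and compactly supported, $[v]<\infty$.

By scaling and (5), $[v_j]=h\ell^{-\beta}[v]\le[v]$. Any two points meet at most two of the disjoint supports of the $v_j$. Hence $[v+\sum_j\sigma_jv_j]\le3[v]$. ∎

### D.2 Proof of Lemma 2

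The claim is clear if $x$ lies in a cube of $\Omega$ with side at least $r/6$. So suppose that $x\in Q_j$ and $r>6\ell$.

If $r\ge6k\ell$, then $x\in[-r/2,0]^d$. Thus $x+[-r,r]^d$ contains $[0,r/2]^d\subset Q$.

Otherwise, $i=\lceil r/(6\ell)\rceil\le k$. Choose an $i\times\dots\times i$ block of neighboring small cubes that includes $Q_j$. Its diameter in the supremum norm is $(3i-2)\ell\le r$, and its volume is $(i\ell)^d\ge(r/6)^d$. ∎
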